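\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{framework}{Framework}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\tv}{\tilde v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Flow with Probing as Feedback Controller:\\
Regulation to Minimizers of Unknown Functions\\ without Accurate Prior Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient-flow controller can steer a stable linear system toward the minimizer of an unknown smooth, strongly convex cost that is estimated from occasional evaluations. The guarantee of Cothren, Bianchin and Dall'Anese assumes that the estimation error stays below a threshold, and it leaves this error in the final bound. Under an explicit gain condition, we remove the threshold for estimates that obey the same convexity and smoothness bounds as the cost. We then add a random probing signal and bound the effect of learning, with no recorded data and no excitation assumption, when the disturbance is bounded and evaluations arrive at Poisson times of rate $\nu$. Suppose there are $m$ inputs and the cost is affine in $N$ unknown parameters. With exact evaluations, learning adds $O(N(1+1/\nu))$ to the bound on the expected integral of the squared tracking error, uniformly in the horizon. With $\sigma$-sub-Gaussian noise, it adds $O(\sigma\sqrt{mNT\log T/\nu})$ over a long horizon $T$ known in advance. Examples with quadratic costs show that no controller improves on either order (the first for $\nu\le1$). Without a parametric model, the added error is still sublinear in $T$.
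\end{abstract}

\noindent\textbf{Keywords:} feedback optimization; gradient flow; closed-loop learning; input-to-state stability; minimax rates.

\section{Introduction}

We study the regulation of a linear time-invariant (LTI) system to the steady state that minimizes an unknown convex cost. An unmeasured disturbance moves this steady state over time. The controller measures the output continuously, but it receives a value of the cost only now and then, and only at the point where the system happens to be.

Cothren, Bianchin and Dall'Anese \cite{CBD} proposed fitting a basis expansion to these values and running a gradient flow on the fit. Their main theorem is an exponential input-to-state stability (ISS) bound with respect to the parameter error and the speed of the disturbance. It requires the parameter error to stay below a threshold at all times, and its decay rate vanishes as the error approaches the threshold. Whether data collected in closed loop make the error small is not analyzed. In general they do not (Example~\ref{ex:stuck}). Our aim is a guarantee in which the learning error appears neither as a hypothesis nor as an unquantified term.

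\medskip\noindent\textbf{Related Works.}
For known costs, gradient-based feedback is analyzed in \cite{Menta,Colombino,Hauswirth} and by contraction theory in \cite{CBuD}. The need for time-scale separation is relaxed in \cite{BD,YS}. Costs are learned from user feedback in \cite{Simonetto,Notarnicola}, without plant dynamics. Randomized feedback controllers for dynamical plants with unknown costs appear in \cite{WXJ,RB}. They query the cost, or a comparison of costs, at every step, and in the stationarity bounds of \cite{RB} the drift is divided by the probing radius. Bandit control \cite{CK,SL} attains regret $\tilde O(\sqrt T)$ from one evaluation per step, measured against a fixed policy instead of the moving optimizer.

Without a plant, our problem resembles a contextual bandit, and we borrow several ideas from that area and its neighbors. These are random perturbation \cite{FKM}, reduction to online regression \cite{FR}, mistake counting \cite{Littlestone}, the information inequality for tempered posteriors \cite{Zhang}, and interleaved learners for delayed data \cite{WO}. Static nonparametric rates are studied in \cite{CG,ALPT}; the exponent in Corollary~\ref{cor:rates}(b) also occurs in \cite{CG}. For one fixed quadratic, a regret lower bound of order $m\sqrt T$ is due to \cite{Shamir}. Our noisy lower bound uses the van Trees inequality \cite{GL} in the manner of \cite{KZ}, with geometrically growing contexts as in \cite{LWZ}.

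The plant creates two obstacles that are absent from the static problem. Integral action tends to cancel a probing signal. Also, transients move the output in directions along which the cost has not been learned. We overcome both with a feedback law that uses only the steady-state gain of the plant.

\medskip\noindent\textbf{Contributions.}
\emph{(C1)} We prove exponential ISS for learning errors of any size, provided the estimates obey the shape constraints of the cost (Theorem~\ref{thm:iss}). The decay rate does not depend on the error, and the gain condition cannot be relaxed in general by more than a constant factor.
\emph{(C2)} For bounded disturbances and Poisson evaluations, we bound the total effect of learning. It is finite for exact evaluations of a parametric cost (Theorem~\ref{thm:exact}) and sublinear in the horizon for noisy evaluations (Theorem~\ref{thm:noisy}, Corollary~\ref{cor:rates}). The disturbance term is the same as for a known cost, up to a constant that does not depend on the probing amplitude or the evaluation rate.
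\emph{(C3)} We give matching lower bounds for the two parametric rates, including the logarithm (Theorem~\ref{thm:lower}). We know of no earlier matching bounds for this control problem.

\medskip\noindent\textbf{Organization.}
Section~\ref{s:problem} sets up the model, Section~\ref{s:controller} gives the controllers and their guarantees, and Section~\ref{s:sharp} shows their sharpness. Section~\ref{s:concl} concludes. All proofs are in the Appendix.\footnote{\textbf{Notation.} $\|\cdot\|$ is the Euclidean or spectral norm, and $\lambda_{\min},\lambda_{\max}$ are extreme eigenvalues. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Primes never denote derivatives.}

\section{Problem Formulation}\label{s:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Ew_t,\qquad y=Cx+Dw_t,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, $w_t\in\R^q$, and $B,C\neq0$.

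\begin{assumption}\label{as:A}
$A$ is Hurwitz. We fix $P,Q\succ0$ with $A^\top P+PA=-Q$.
\end{assumption}

\begin{assumption}\label{as:w}
The unknown disturbance is deterministic and locally absolutely continuous, and $\|w_t\|\le W$ for all $t$.
\end{assumption}

Let $G:=-CA^{-1}B$ and $H:=D-CA^{-1}E$. For a cost $f=(\phi,\psi)$, the target is
\[
u_t^*:=\arg\min_{u}\ \phi(u)+\psi(Gu+Hw_t),\qquad
x_t^*:=-A^{-1}(Bu_t^*+Ew_t),\qquad y_t^*:=Gu_t^*+Hw_t,
\]
and the tracking error is $z:=(u-u_t^*,\,x-x_t^*)$.

Fix $\mu,\ell_y>0$ and $\ell_u,L_0\ge0$, and put $\ell:=\ell_u+\|G\|^2\ell_y$. Let $\F$ be the convex set of pairs $(\phi,\psi)$ such that:
\begin{itemize}
\item $\phi:\R^m\to\R$ is convex and $\ell_u$-smooth, and $\psi:\R^p\to\R$ is convex and $\ell_y$-smooth;
\item $u\mapsto\phi(u)+\psi(Gu+y_0)$ is $\mu$-strongly convex for every $y_0\in\R^p$;
\item $|\phi(0)|$, $|\psi(0)|$, $\|\nabla\phi(0)\|$ and $\|\nabla\psi(0)\|$ are at most $L_0$.
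\end{itemize}

\begin{assumption}\label{as:f}
The true cost $f=(\phi,\psi)$ is an unknown element of the known class $\F$.
\end{assumption}

\begin{assumption}\label{as:data}
Values $\phi(u_t)+\varepsilon$ and $\psi(y_t)+\varepsilon$ are received at the times of two independent Poisson clocks of rate $\nu$, one for each function. The noise variables are i.i.d.\ and satisfy $\Ex e^{b\varepsilon}\le e^{b^2\sigma^2/2}$ for all $b\in\R$. The clocks, the noise and the controller's own randomness are independent.
\end{assumption}

Evaluations are \emph{exact} if $\sigma=0$. We distinguish two levels of prior knowledge.

\smallskip\noindent\textbf{\emph{(Case 1)}} $f=f_\alpha$ for an unknown $\alpha$ in a known compact convex set $\mathcal A\subset\R^N$, $N\ge1$. The map $\alpha\mapsto f_\alpha$ is known and affine on $\R^N$, and it sends $\mathcal A$ into $\F$. This is a finite basis expansion, and $N$ counts the coefficients of both functions.

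\smallskip\noindent\textbf{\emph{(Case 2)}} Nothing is known beyond $f\in\F$.

\begin{remark}[Relation to the assumptions of \cite{CBD}]
In \cite{CBD}, $w$ need not be bounded and strong convexity is required only for $y_0$ in the range of $H$. The proof of Theorem~\ref{thm:iss} works under these weaker conditions too. The Poisson model appears in the simulations of \cite{CBD} but not in its theorems, which make no claim about what is learned.
\end{remark}

\begin{problem}
Starting with no data, design an output-feedback controller that makes $\Ex\int_0^T\|z\|^2dt$ as small as possible, uniformly over the admissible costs.
\end{problem}

\begin{example}[Learning can stall]\label{ex:stuck}
Let $m=1$, $\psi=0$ and $\phi(u)=u^2/2-\alpha u$, with $|\alpha|\le1$ and true value $\alpha=1$. Run the gradient flow on the minimum-norm least-squares fit from $u=0$. Every exact evaluation equals $0$. The estimate and the input therefore stay at $0$ forever, although $u^*=1$.
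\end{example}

\section{Gradient-flow Controller with Probing and Concurrent Learning}\label{s:controller}

For $f'=(\phi',\psi')\in\F$, define the search direction and its error by
\[
\Phi_{f'}(u,y):=\nabla\phi'(u)+G^\top\nabla\psi'(y),\qquad \Gamma_{f'}:=\Phi_{f'}-\Phi_f .
\]
Given estimates $\hat f_t\in\F$ and a bounded probing signal $s_t\in\R^m$, both measurable in $t$, the controller is
\begin{equation}\label{eq:ctrl}
u=v+s_t,\qquad \dot v=-\eta\,\Phi_{\hat f_t}(v,\;y-Gs_t).
\end{equation}
For $s\equiv0$ this is the controller of \cite{CBD}. Subtracting $Gs_t$ keeps the integrator from rejecting the probe. The vector field is globally Lipschitz in $(v,x)$, so solutions exist for all time and are unique. The initial state is deterministic.

We choose $\hat f_t$ and $s_t$ in one of two ways. In both, $\xi_0,\xi_1,\dots$ are independent and uniform on the unit ball of $\R^m$.

\begin{framework}[Exact evaluations, Case 1]\label{fw:exact}
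Set $\tau_0=0$. For $j=0,1,\dots$, as long as $\tau_j<\infty$:
\begin{enumerate}
\item \emph{Learning.} Let $\hat\alpha_j$ be the minimum-norm element of $\mathcal A$ that reproduces all evaluations received up to time $\tau_j$.
\item \emph{Feedback control.} On $(\tau_j,\tau_{j+1}]$, run \eqref{eq:ctrl} with $\hat f_t=f_{\hat\alpha_j}$ and $s_t=\xi_j/(1+t-\tau_j)$. Here $\tau_{j+1}\le\infty$ is the time of the first evaluation that disagrees with $f_{\hat\alpha_j}$.
\end{enumerate}
\end{framework}

\begin{framework}[Noisy evaluations, $\sigma>0$]\label{fw:noisy}
Choose a probability measure $\Pi$ on $\F$ (Borel for locally uniform convergence), an amplitude $\delta\in(0,1]$ and a length $h>0$. On the epoch $I_k:=[kh,(k+1)h)\cap[0,T)$:
\begin{enumerate}
\item \emph{Learning.} Let $L_j(f')$ be the sum of the squared residuals of $f'$ on the evaluations received in $I_j$, divided by $4\sigma^2$. Form the probability measure
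\[
\Pi_k(df')\ \propto\ \exp\Big(-\sum_{j<k,\ j\equiv k\ (\mathrm{mod}\ 2)}L_j(f')\Big)\,\Pi(df').
\]
\item \emph{Feedback control.} Run \eqref{eq:ctrl} with $\hat f_t=\int f'\,\Pi_k(df')$ and $s_t=\delta(\xi_k+\xi_{k+1})$.
\end{enumerate}
\end{framework}

The mean of $\Pi_k$ lies in $\F$, because averaging preserves each defining condition. The probe $\xi_k$ is switched on one epoch before $I_k$, so its transient has largely decayed on $I_k$. Separating even and odd epochs keeps $\Pi_k$ independent of $\xi_k$.

\subsection{Main results}

We impose the gain condition
\begin{equation}\label{eq:gain}
0<\eta<\bar\eta:=\frac{\lambda_{\min}(Q)}{2\|PA^{-1}B\|\,\|C\|\sqrt{\ell\,\ell_y}},
\end{equation}
and set
\[
\theta:=\frac{\eta}{\bar\eta},\qquad
a:=\frac{1-\theta}{4}\min\Big\{\eta\mu,\ \frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)}\Big\}.
\]
The letter $c$, with or without a subscript, denotes a constant that depends only on $\mu,\ell_u,\ell_y,\eta$ and on spectral norms of matrices formed from $A,B,C,D,E,P,Q$. It has no other dependence on the dimensions, and none on $N,\nu,\sigma,T,W,L_0,\delta,h$. The value of $c$ may change between occurrences. Finally, let
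\begin{gather*}
z^\circ:=(v(0)-u_0^*,\ x(0)-x_0^*),\qquad
\Dist_T:=\|z^\circ\|^2+\int_0^T\|\dot w_t\|^2dt,\\
R:=1+L_0+W+\|v(0)\|+\|x(0)\|.
\end{gather*}

\begin{theorem}[Stability for learning errors of any size]\label{thm:iss}
Let Assumptions \ref{as:A}--\ref{as:f} and \eqref{eq:gain} hold, and let the estimates $\hat f_t\in\F$ be arbitrary. Put
$\Delta(t):=\min\{\|\Gamma_{\hat f_t}(u_t^*,y_t^*)\|,\ \|\Gamma_{\hat f_t}(u_t,y_t)\|\}$.
Then the solution of \eqref{eq:plant}, \eqref{eq:ctrl} satisfies, for all $t,T\ge0$,
\begin{gather}
\|z(t)\|\le\|s_t\|+c\,e^{-at}\|z^\circ\|
+c\int_0^te^{-a(t-t')}\big(\Delta(t')+\|s_{t'}\|+\|\dot w_{t'}\|\big)dt',\label{eq:iss}\\
\int_0^T\|z\|^2dt\le c\,\Dist_T+c\int_0^T\big(\Delta^2+\|s\|^2\big)dt.\label{eq:L2}
\end{gather}
\end{theorem}

\begin{remark}[Comparison with Theorems 1 and 2 of \cite{CBD}]
For $s\equiv0$, \eqref{eq:iss} has the form of the bounds in \cite{CBD}, and $\Delta$ is at most the quantity $\Xi$ of their Theorem~2. The threshold on the learning error is replaced by the constraint $\hat f_t\in\F$, which the designer can enforce. Condition \eqref{eq:gain} admits every gain allowed in \cite{CBD} when $\ell_u\le3\ell_y\|G\|^2$. For larger $\ell_u$ it is more restrictive, and Proposition~\ref{prop:gain} shows that arbitrary estimates force a restriction of this order.
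\end{remark}

For a known cost and no probing, \eqref{eq:L2} gives the bound $c\,\Dist_T$. The next two theorems quantify what learning adds to it.

\begin{theorem}[Control bound for exact evaluations]\label{thm:exact}
Let Assumptions \ref{as:A}--\ref{as:data} and \eqref{eq:gain} hold in Case~1 with $\sigma=0$. Under Framework~\ref{fw:exact}, for every $T\le\infty$,
\[
\Ex\int_0^T\|z\|^2dt\le c\,\Dist_T+c\,R^2N\Big(1+\frac1\nu\Big).
\]
Moreover, almost surely,
\[
\limsup_{t\to\infty}\|z(t)\|\le c\lim_{t\to\infty}\ \operatorname*{ess\,sup}_{t'\ge t}\|\dot w_{t'}\|.
\]
In particular, $z(t)\to0$ almost surely if $\dot w_t\to0$.
\end{theorem}

The parameters need not be identified, and the bound does not depend on the conditioning of the basis.

Lemma~\ref{lem:bdd} below gives a constant $c_*$ such that $\|u_t\|,\|y_t\|\le c_*R$ under either framework. Let $\mathcal B(r)$ be the set of $f'\in\F$ with $|\phi'-\phi|\le r$ and $|\psi'-\psi|\le r$ on the balls of radius $c_*R$ about the origin.

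\begin{theorem}[Control bound for noisy evaluations]\label{thm:noisy}
Let Assumptions \ref{as:A}--\ref{as:data} and \eqref{eq:gain} hold with $\sigma>0$. Suppose that $K\ge1$ satisfies, for some $r\ge0$,
\begin{equation}\label{eq:K}
\log\frac1{\Pi(\mathcal B(r))}+\frac{\nu Tr^2}{\sigma^2}\le K .
\end{equation}
Then Framework~\ref{fw:noisy} achieves
\begin{equation}\label{eq:general}
\Ex\int_0^T\|z\|^2dt\le c\Big[\Dist_T+T\delta^2+\frac{m\sigma^2K}{\nu\delta^2}
+R^2K\Big(h+\frac1\nu\Big)+mR^2Te^{-2ah}\Big].
\end{equation}
If $\nu T\ge m\sigma^2K$, the choices $\delta^2=\sigma\sqrt{mK/(\nu T)}$ and $h=\log(2+mT)/(2a)$ give
\begin{equation}\label{eq:tuned}
\Ex\int_0^T\|z\|^2dt\le c\Big[\Dist_T+\sigma\sqrt{\frac{mKT}{\nu}}
+R^2K\Big(\frac1\nu+\log(2+mT)\Big)\Big].
\end{equation}
\end{theorem}

\subsection{Parametric and nonparametric learning}

In Case~1, let $\Pi$ be induced by the uniform law on $\mathcal A$. In Case~2, let $\Pi$ be uniform on a smallest $T^{-2/(d+4)}$-net of $\F$, where $d:=\max\{m,p\}$ and distance is the supremum norm on the balls of radius $c_*R$.

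\begin{corollary}[Explicit rates]\label{cor:rates}
Let Assumptions \ref{as:A}--\ref{as:data} and \eqref{eq:gain} hold with $\sigma>0$, and tune Framework~\ref{fw:noisy} as for \eqref{eq:tuned}. There are $T_0,C_1,C_2$, independent of $T$, of $f$, and of $w$ given $R$, such that the following hold for $T\ge T_0$.
\begin{enumerate}
\item[(a)] In Case 1, with $K=N\log T$,
\[
\Ex\int_0^T\|z\|^2dt\le c\,\Dist_T+c\,\sigma\sqrt{\frac{mNT\log T}{\nu}} .
\]
\item[(b)] In Case 2, with $K=C_1T^{d/(d+4)}$,
\[
\Ex\int_0^T\|z\|^2dt\le c\,\Dist_T+C_2\,T^{(d+2)/(d+4)} .
\]
\end{enumerate}
\end{corollary}

Part (b) replaces the persistent truncation term of \cite[Theorem~2]{CBD} by a term whose time average tends to zero.

\section{Verification of Sharpness}\label{s:sharp}

The following bounds hold for every controller, possibly randomized, whose input at time $t$ depends on the cost only through evaluations received before $t$. The controller may know the plant, the horizon and the whole disturbance.

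\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\dot x=-x+u$ in $\R^m$ with $x(0)=0$, and let Assumption~\ref{as:data} hold. In each part below there is a Case~1 family of quadratic costs, with $\mu=1$, $\ell_u\le1$, $\ell_y=3$ and $L_0\le1$, that has the stated property.
\begin{enumerate}
\item[(a)] Let $y=x$, $w\equiv0$, $\sigma=0$ and $N=m$. For $T\ge N/\nu$, every controller has
\[
\sup_{\alpha\in\mathcal A}\Ex\int_0^T\|z\|^2dt\ge\frac{N}{2\nu}.
\]
\item[(b)] Let $y=(x,w)$ and $N=(m+1)q$ with $m,q\ge1$ arbitrary, and let the noise be Gaussian with variance $\sigma^2>0$. For $T\ge T_0(m,q,\nu,\sigma)$ there is a disturbance with $w_0=0$, $\|w_t\|\le1$ and $\int_0^T\|\dot w\|^2dt\le1$ for which every controller has
\[
\sup_{\alpha\in\mathcal A}\Ex\int_0^T\|z\|^2dt\ge\frac\sigma7\sqrt{\frac{mNT\log T}{\nu}} .
\]
\end{enumerate}
\end{theorem}

On these instances take $P=I/2$, $Q=I$, $\eta=1/6$ and $v(0)=0$. Then \eqref{eq:gain} holds, and $c$, $R$ and $\Dist_T$ are bounded by absolute constants. So Theorem~\ref{thm:exact} (for $\nu\le1$) and Corollary~\ref{cor:rates}(a) are optimal there up to absolute factors.

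\begin{proposition}[The gain condition]\label{prop:gain}
Let $\dot x=-x+u$ and $y=x$ in $\R^2$, with $w\equiv0$, $P=I/2$ and $Q=I$. Let $\ell_u\ge\ell_y$, $\mu=\ell_y/20$ and $\eta=5/\sqrt{\ell_u\ell_y}$, so that $\eta\le5\sqrt2\,\bar\eta$. There are $f\in\F$ and estimates $\hat f_t\in\F$ with $\Delta\equiv0$ for which the closed loop with $s\equiv0$ has a solution with constant $\|z\|>0$.
\end{proposition}

\section{Conclusions}\label{s:concl}

Shape constraints on the estimates remove the need for an accurate fit. For bounded disturbances and Poisson evaluations, a random probe then lets the closed loop learn what it needs, at parametric rates that cannot be improved in the worst case. Some restrictions remain. The gain must satisfy \eqref{eq:gain}. Framework~\ref{fw:noisy} is tuned to the horizon, and we make no claim about the cost of computing its posterior mean. Learning guarantees for adversarial evaluation times are left open.

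\appendix
\section{Proofs of the Main Results}

We first construct one quadratic Lyapunov function that serves all costs in $\F$. It yields Theorem~\ref{thm:iss} and describes how the loop responds to a probe. We then use this description to turn errors in function values into errors in gradients.

\subsection{A Common Lyapunov Function}

\begin{lemma}\label{lem:lyap}
Assume \eqref{eq:gain}. Let $(\tv,\zeta)$ be absolutely continuous on $[t_0,t]$, with
\[
\dot{\tv}=-\eta g+r_1,\qquad \dot\zeta=A\zeta-\eta A^{-1}Bg+r_2
\]
for integrable $r_1,r_2$. Suppose that at almost every time
\[
g=\Phi_{f'}(\bar u+\tv,\ \bar y+G\tv+C\zeta)-\Phi_{f'}(\bar u,\bar y)
\]
for some $f'\in\F$ and some base point $(\bar u,\bar y)$, both of which may vary with time. Then
\[
\|(\tv,\zeta)(t)\|\le c\,e^{-a(t-t_0)}\|(\tv,\zeta)(t_0)\|
+c\int_{t_0}^te^{-a(t-t')}\big(\|r_1\|+\|r_2\|\big)dt'.
\]
\end{lemma}

\begin{proof}
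Write $g=g_1+G^\top g_2$, where
\[
g_1:=\nabla\phi'(\bar u+\tv)-\nabla\phi'(\bar u),\qquad
g_2:=\nabla\psi'(\bar y+G\tv+C\zeta)-\nabla\psi'(\bar y).
\]
Put $S_1:=\ip{g_1}{\tv}$, $S_2:=\ip{g_2}{G\tv+C\zeta}$, $S:=S_1+S_2$ and $X:=\sqrt{\ell_y}\|C\|\|\zeta\|$. Convexity and smoothness give $S_1,S_2\ge0$ and the cocoercivity bounds $\|g_1\|^2\le\ell_uS_1$, $\|g_2\|^2\le\ell_yS_2$. Hence
\begin{equation}\label{eq:one}
\|g\|\le\sqrt{\ell S},\qquad \ip{\tv}{g}=S-\ip{g_2}{C\zeta}\ge S-X\sqrt S .
\end{equation}

Let $D_\psi(b):=\psi'(\bar y+b)-\psi'(\bar y)-\ip{\nabla\psi'(\bar y)}{b}$, and define $D_\phi$ in the same way at $\bar u$. By convexity, $D_\phi(\tv)\le S_1$ and $D_\psi(G\tv+C\zeta)\le S_2$. By smoothness,
$D_\psi(G\tv)\le D_\psi(G\tv+C\zeta)-\ip{g_2}{C\zeta}+X^2/2$.
By strong convexity, $D_\phi(\tv)+D_\psi(G\tv)\ge\mu\|\tv\|^2/2$. Together these give
\begin{equation}\label{eq:two}
\ip{\tv}{g}\ge\tfrac\mu2\|\tv\|^2-\tfrac12X^2 .
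\end{equation}

Take $U:=\|\tv\|^2+\beta\zeta^\top P\zeta$ with $\beta:=\|C\|\sqrt{\ell_y/\ell}\,/\|PA^{-1}B\|$. This choice gives
\[
\beta|\zeta^\top PA^{-1}Bg|\le X\sqrt S,\qquad
\tfrac\beta2\lambda_{\min}(Q)\|\zeta\|^2=\eta X^2/\theta .
\]
Let $\epsilon:=(1-\theta)/2$. Bound $\ip{\tv}{g}$ from below by $1-\epsilon$ times \eqref{eq:one} plus $\epsilon$ times \eqref{eq:two}. For $r_1=r_2=0$ we obtain
\[
\frac{\dot U}{2\eta}\le-(1-\epsilon)S+(2-\epsilon)X\sqrt S
+\Big(\frac\epsilon2-\frac1\theta\Big)X^2-\frac{\epsilon\mu}2\|\tv\|^2 .
\]
The first two terms total at most $\frac{(2-\epsilon)^2}{4(1-\epsilon)}X^2\le(1+\epsilon/4)X^2$, since $\epsilon\le1/2$. As $1-1/\theta=-2\epsilon/\theta$, the resulting coefficient of $X^2$ is at most $-\epsilon/\theta$. Thus $\dot U\le-2aU$. With the inputs, $\dot U\le-2aU+c\sqrt U(\|r_1\|+\|r_2\|)$. The comparison lemma applied to $\sqrt U$ proves the claim.
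\end{proof}

\subsection{Change of Variables and Proof of Theorem~\ref{thm:iss}}

Set $\tv:=v-u^*$ and $\zeta:=x+A^{-1}(Bv+Ew)$. Then $y=y^*+G\tv+C\zeta$ and $z=(\tv+s,\ \zeta-A^{-1}B\tv)$. Strong convexity makes $u^*$ a Lipschitz function of $w$, so $\|\dot u^*\|\le\ell_y\|G\|\|H\|\|\dot w\|/\mu$ almost everywhere.

Write $\dot v=-\eta(g+g_0)$ with $g:=\Phi_{f'}(v,y)-\Phi_{f'}(u^*,y^*)$, and recall that $\Phi_f(u^*,y^*)=0$. There are two useful choices of $f'$.
\begin{itemize}
\item If $f'=\hat f_t$, then $\|g_0\|\le\|\Gamma_{\hat f_t}(u^*,y^*)\|+\ell\|s\|$.
\item If $f'=f$, then $g_0=\Phi_{\hat f_t}(v,y-Gs)-\Phi_f(v,y)$, so $\|g_0\|\le\|\Gamma_{\hat f_t}(u,y)\|+2\ell\|s\|$.
\end{itemize}
At each time take the choice that attains the minimum in $\Delta$. Lemma~\ref{lem:lyap} applies with
\[
r_1=-\eta g_0-\dot u^*,\qquad r_2=-\eta A^{-1}Bg_0+Bs+A^{-1}E\dot w,
\]
and gives \eqref{eq:iss}. Young's convolution inequality then gives \eqref{eq:L2}. \qed

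\subsection{Boundedness and Response to a Probe}

\begin{lemma}\label{lem:bdd}
If $\hat f_t\in\F$ and $\|s_t\|\le2$ for all $t$, then $\|u_t\|,\|y_t\|\le c_*R$ for all $t$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:lyap} with $\tv=v$, $\zeta=x+A^{-1}Bv$, $f'=\hat f_t$ and base point $(0,Dw-Gs)$. With $g_0:=\Phi_{\hat f_t}(0,Dw-Gs)$, the inputs are $r_1=-\eta g_0$ and $r_2=-\eta A^{-1}Bg_0+Bs+Ew$. Both have norm at most $cR$.
\end{proof}

On any ball of radius $cR$, members of $\F$ have gradients bounded by $cR$ and values bounded by $cR^2$. We use this below without further mention.

\begin{lemma}\label{lem:probe}
Consider two solutions of \eqref{eq:plant}, \eqref{eq:ctrl} with the same state at $t_0$, the same disturbance and the same estimates. Let their probing signals for $t\ge t_0$ be $s^0$ and $s=s^0+\vartheta(t)\xi$, where $\xi\in\R^m$ and $\vartheta$ is scalar and continuously differentiable. Then
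\[
\big\|(u_t,y_t)-(u_t^0,y_t^0)-\vartheta(t)(\xi,G\xi)\big\|
\le c\|\xi\|\Big(e^{-a(t-t_0)}|\vartheta(t_0)|+\int_{t_0}^te^{-a(t-t')}|\dot\vartheta(t')|dt'\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar x:=x+\vartheta A^{-1}B\xi$. Then
\[
\dot{\bar x}=A\bar x+B(v+s^0)+Ew+\dot\vartheta A^{-1}B\xi,\qquad
y-Gs=C\bar x+Dw-Gs^0 .
\]
Apply Lemma~\ref{lem:lyap} to $\tv=v-v^0$ and $\zeta=\bar x-x^0+A^{-1}B\tv$, with $f'=\hat f_t$ and base point $(v^0,y^0-Gs^0)$. The inputs are $r_1=0$ and $r_2=\dot\vartheta A^{-1}B\xi$, and the initial value is $(0,\vartheta(t_0)A^{-1}B\xi)$. The vector to be bounded equals $(\tv,\ G\tv+C\zeta)$.
\end{proof}

\subsection{Learning Error for Exact Evaluations: Proof of Theorem~\ref{thm:exact}}

The vectors in $\R^N$ that reproduce the data form a nonempty affine subspace. At time $\tau_{j+1}$ this subspace loses the point $\hat\alpha_j$, so its dimension drops. There are therefore at most $N+1$ phases.

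Fix $j$, and condition on the history up to $\tau_j<\infty$. Write $(e_\phi,e_\psi):=f_{\hat\alpha_j}-f$, $\Gamma:=\Gamma_{f_{\hat\alpha_j}}$ and $\vartheta(t):=1/(1+t-\tau_j)$. Let $(u_t(\xi),y_t(\xi))$ be the trajectory obtained if $\xi_j=\xi$ and the phase is never ended. Lemma~\ref{lem:bdd} applies to it.

Apply Lemma~\ref{lem:probe} to two values of $\xi$, and use $|\dot\vartheta(t')|=\vartheta(t')^2$ and $\vartheta(t')\le(1+t-t')\vartheta(t)$. For each $t>\tau_j$, this shows that
\[
\xi\ \mapsto\ (u_t(\xi),y_t(\xi))-\vartheta(t)(\xi,G\xi)
\]
is Lipschitz on the unit ball with constant $c\,\vartheta(t)^2$. By Rademacher's theorem and the chain rule, the Lipschitz function $F_t(\xi):=e_\phi(u_t(\xi))+e_\psi(y_t(\xi))$ satisfies
\[
\big\|\nabla F_t(\xi)-\vartheta(t)\,\Gamma(u_t(\xi),y_t(\xi))\big\|\le cR\,\vartheta(t)^2
\quad\text{for almost every }\xi .
\]
The gradient of a Lipschitz function vanishes almost everywhere on its zero set \cite[Section~3.1]{EG}. So for almost every $(t,\xi)$, $F_t(\xi)=0$ implies $\|\Gamma\|\le cR\,\vartheta(t)$. In all cases $\|\Gamma\|\le cR$. With
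$\chi_t:=\mathbf 1\{e_\phi(u_t(\xi_j))\ne0\}+\mathbf 1\{e_\psi(y_t(\xi_j))\ne0\}$,
we conclude that, almost surely,
\[
\Delta(t)^2\le cR^2\big(\vartheta(t)^2+\chi_t\big)\quad\text{for almost every }t\in(\tau_j,\tau_{j+1}).
\]

After the stopping time $\tau_j$, the clocks are fresh Poisson processes independent of $\xi_j$. Given $\xi_j$, the phase thus lasts beyond $t$ with probability $\exp(-\nu\int_{\tau_j}^t\chi)$. The conditional expectation of $\int_{\tau_j}^{\tau_{j+1}}\chi_t\,dt$ is therefore
\[
\int_{\tau_j}^\infty\chi_t\exp\Big(-\nu\int_{\tau_j}^t\chi\Big)dt\le\frac1\nu .
\]
Also $\|s_t\|\le\vartheta(t)$ and $\int_{\tau_j}^\infty\vartheta^2=1$. Summing over the phases gives
\[
\Ex\int_0^\infty\big(\Delta^2+\|s\|^2\big)dt\le cR^2(N+1)(1+1/\nu),
\]
and \eqref{eq:L2} proves the first claim.

In particular, $\Delta$ and $s$ are almost surely square integrable, so their convolutions with $e^{-at}$ tend to zero. There are finitely many phases, so $s_t\to0$. The second claim now follows from \eqref{eq:iss}. \qed

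\subsection{Learning Error for Noisy Evaluations: Proof of Theorem~\ref{thm:noisy}}

For $f'\in\F$ write $(e_\phi,e_\psi):=f'-f$. Let $\varrho(b):=1-e^{-b^2/(8\sigma^2)}$ and
\[
X_k(f'):=\nu\int_{I_k}\big[\varrho(e_\phi(u_t))+\varrho(e_\psi(y_t))\big]dt .
\]

\noindent\emph{Step 1: errors in function values.} We show that
\begin{equation}\label{eq:post}
\sum_k\Ex\int\big(1-e^{-X_k(f')}\big)\,\Pi_k(df')\le2K .
\end{equation}
Let $\Lambda_k(f'):=L_k(f')-L_k(f)$. An evaluation with prediction error $b$ and noise $\varepsilon$ contributes $(b^2-2b\varepsilon)/(4\sigma^2)$ to $\Lambda_k$. By Assumption~\ref{as:data},
\[
\Ex\,e^{-(b^2-2b\varepsilon)/(4\sigma^2)}\le1-\varrho(b).
\]
Let $\mathcal G_k$ be generated by all the probes and by the clock times and noise before $kh$. It determines $\Pi_k$ and the trajectory on $I_k$, and it is independent of the clock times and noise in $I_k$. The exponential formula for Poisson processes gives
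\begin{equation}\label{eq:lap}
\Ex\big[e^{-\Lambda_k(f')}\mid\mathcal G_k\big]\le e^{-X_k(f')} .
\end{equation}

Now let $k$ run over one parity class, and let $\Pi_{\mathcal B}$ be $\Pi$ conditioned on $\mathcal B(r)$. The inequality $1-b\le-\log b$, telescoping, and Jensen's inequality give
\[
\sum_k\Big(1-\int e^{-\Lambda_k}d\Pi_k\Big)
\le-\log\int e^{-\sum_k\Lambda_k}d\Pi
\le\log\frac1{\Pi(\mathcal B(r))}+\int\sum_k\Lambda_k\,d\Pi_{\mathcal B}.
\]
The noise has mean zero, so Lemma~\ref{lem:bdd} gives $\Ex\Lambda_k(f')\le\nu|I_k|r^2/(2\sigma^2)$ for $f'\in\mathcal B(r)$. Take expectations, use \eqref{eq:lap}, and add the two parity classes. With \eqref{eq:K} this proves \eqref{eq:post}.

\medskip\noindent\emph{Step 2: a reference trajectory.} Fix $k\ge1$. Let $\mathcal H_k$ be generated by the probes $\xi_j$ with $j\ne k$ and by the clock times and noise before $(k-1)h$. The probe $\xi_k$ is independent of $\mathcal H_k$ and first acts at time $(k-1)h$. Hence $\mathcal H_k$ determines the state at that time, and it also determines $\Pi_{k-1}$ and $\Pi_k$.

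Let $(u^0,y^0)$ be the trajectory on $I_{k-1}\cup I_k$ obtained by replacing $\xi_k$ with $0$. It is $\mathcal H_k$-measurable, uses the same estimates as the actual trajectory, and obeys Lemma~\ref{lem:bdd}. Lemma~\ref{lem:probe} with $\vartheta\equiv\delta$ gives
\begin{equation}\label{eq:settle}
\big\|(u_t,y_t)-(u_t^0,y_t^0)-\delta(\xi_k,G\xi_k)\big\|\le c\,\delta e^{-ah},\qquad t\in I_k .
\end{equation}
Put $\gamma_t(f'):=\|\Gamma_{f'}(u^0_t,y^0_t)\|$. It is bounded by some $\bar\gamma=cR$.

\medskip\noindent\emph{Step 3: a gradient error produces a value error.} Condition on $\mathcal H_k$, and fix $f'$ and $t\in I_k$. On the unit ball define
\[
F(\xi):=e_\phi(u_t^0+\delta\xi)+e_\psi(y_t^0+\delta G\xi).
\]
Then $\|\nabla F(0)\|=\delta\gamma_t$ and $\|\nabla F(\xi)-\nabla F(0)\|\le2\ell\delta^2$. By \eqref{eq:settle},
\begin{equation}\label{eq:val}
|e_\phi(u_t)+e_\psi(y_t)-F(\xi_k)|\le c_1R\,\delta e^{-ah}.
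\end{equation}

Suppose that $\gamma_t\ge\gamma_*:=4\ell\delta+16c_1\sqrt m\,Re^{-ah}$. Then $F$ increases with slope at least $\delta\gamma_t/2$ along every chord parallel to $\nabla F(0)$. The set $\{|F|\le b\}$ meets each such chord in length at most $4b/(\delta\gamma_t)$. The ratio of the volumes of the unit balls of $\R^m$ and $\R^{m-1}$ is
\[
\int_{-1}^1(1-\rho^2)^{(m-1)/2}d\rho\ge\frac{2e^{-1/2}}{\sqrt m}\ge\frac1{\sqrt m}.
\]
So $|F(\xi_k)|\le b$ has probability at most $4b\sqrt m/(\delta\gamma_t)$. Taking $b=\delta\gamma_t/(8\sqrt m)$ and using \eqref{eq:val}, we find that the event
\[
\mathcal E_t:=\Big\{\max\big(|e_\phi(u_t)|,|e_\psi(y_t)|\big)\ge\frac{\delta\gamma_t}{32\sqrt m}\Big\}
\]
has conditional probability at least $1/2$.

\medskip\noindent\emph{Step 4: summation.} Let $Y:=\int_{I_k}\gamma_t^2\,\mathbf 1_{\mathcal E_t}\,dt\le h\bar\gamma^2$ and $V:=8192\,m\sigma^2/\delta^2$. The inequality $1-e^{-b}\ge b/(1+b)$ for $b\ge0$ gives $X_k\ge\nu Y/(V+\bar\gamma^2)$. Using it once more,
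\[
1-e^{-X_k}\ge\frac Y\Omega,\qquad \Omega:=\frac{V+\bar\gamma^2}{\nu}+h\bar\gamma^2 .
\]
By Step 3,
\[
\int_{I_k}\gamma_t^2\,dt\le|I_k|\gamma_*^2+2\,\Ex[Y\mid\mathcal H_k]
\le|I_k|\gamma_*^2+2\Omega\,\Ex\big[1-e^{-X_k(f')}\mid\mathcal H_k\big].
\]
Integrate this against the $\mathcal H_k$-measurable measure $\Pi_k$, and apply \eqref{eq:post}:
\[
\sum_{k\ge1}\Ex\int\!\!\int_{I_k}\gamma_t(f')^2\,dt\,\Pi_k(df')\le T\gamma_*^2+4\Omega K .
\]

On $I_k$ we have $\Gamma_{\hat f_t}=\int\Gamma_{f'}\,\Pi_k(df')$, and \eqref{eq:settle} gives $\|\Gamma_{f'}(u_t,y_t)\|\le\gamma_t(f')+c\delta$. The epoch $I_0$ contributes at most $cR^2h$ to $\int\Delta^2$. By Jensen's inequality,
\[
\Ex\int_0^T\Delta^2dt\le c\big(T\delta^2+T\gamma_*^2+\Omega K+R^2h\big).
\]
Insert this and $\|s\|\le2\delta$ into \eqref{eq:L2} to get \eqref{eq:general}. Substituting the stated $\delta$ and $h$ gives \eqref{eq:tuned}. \qed

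\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) For $T\ge1$, the set $\alpha+T^{-1/2}(\mathcal A-\alpha)$ lies in $\mathcal A$ and has prior mass at least $T^{-N/2}$. Since the model is affine, its costs lie in $\mathcal B(cR^2T^{-1/2})$. The left side of \eqref{eq:K} is then at most $\frac N2\log T+c\nu R^4/\sigma^2$, which is at most $N\log T$ for large $T$.

(b) We use the entropy bound of \cite{KT}. On a ball of $\R^d$, a class of functions with uniformly bounded values, gradients and gradient Lipschitz constants has an $r$-net in the supremum norm of log-cardinality $O(r^{-d/2})$ as $r\to0$. Apply this to $\phi$ and to $\psi$. The centers can be taken in $\F$ at the price of doubling the radius. For $r=T^{-2/(d+4)}$, both terms in \eqref{eq:K} are $O(T^{d/(d+4)})$.

In both parts, for large $T$ we have $\nu T\ge m\sigma^2K$, and the last term of \eqref{eq:tuned} is smaller than the middle one.
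\end{proof}

\section{Proofs of the Sharpness Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $\psi=0$ and $\phi(u)=\frac12\|u\|^2-\ip{\alpha}{u}$ with $\|\alpha\|\le1$, so that $u^*=\alpha$. Draw $\alpha$ uniformly from the unit sphere, and condition on the clocks and on the controller's randomness.

Each evaluation of $\phi$ reveals one linear functional of $\alpha$. Extra information can only help the controller. So we may assume that each of the first $m$ evaluations reveals the coordinate of $\alpha$ along a new, adaptively chosen, orthogonal direction.

By induction, after $j<m$ evaluations the unrevealed component is conditionally uniform on a centered sphere in a space of dimension $m-j$. It has conditional mean zero, and the next evaluation multiplies its expected squared norm by $1-1/(m-j)$. That expected squared norm is therefore $1-j/m$. The expected number of evaluations before $t$ is $\nu t$, so $\Ex\|u_t-\alpha\|^2\ge1-\nu t/m$. Integrate over $[0,m/\nu]$.
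\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{Costs.} Take $\phi=0$ and
\[
\psi(x,w)=\tfrac12\|x\|^2-\ip{x}{Mw}+\tfrac12\sum_{i=1}^q(1+b_i)\ip{\mathbf e_i}{w}^2,
\]
where $\mathbf e_i$ are the coordinate vectors. The parameter is $\alpha=(M,b)$, with $M\in\R^{m\times q}$, $\|M\|\le1$ and $b\in[0,1]^q$. The Hessian of $\psi$ lies between $0$ and $3I$, and $u^*=x^*=Mw$.

Draw the entries of $M$ independently from the density $\sqrt{mq}\cos^2(\pi\sqrt{mq}\,\rho/2)$ on $|\rho|\le1/\sqrt{mq}$. Set $b_i=\|M_i\|^2$, where $M_i$ is column $i$. These parameters are admissible. The Fisher information of the prior of one column has trace $J=\pi^2m^2q$. It suffices to bound the error averaged over this prior, and we may assume that this average is finite.

\smallskip\noindent\emph{Disturbance.} Split $[0,T]$ into $q$ blocks of length $3T_1$. In block $i$, using local time, let $w_t=\kappa(t)\mathbf e_i$, where:
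\begin{itemize}
\item on $[0,T_1]$, $\kappa$ rises linearly from $0$ to $T^{-1/8}$;
\item on $[T_1,2T_1]$, $\kappa(t)=T^{-1/8}e^{\omega(t-T_1)}$ with $\omega T_1=\frac18\log T$;
\item on $[2T_1,3T_1]$, $\kappa$ falls linearly from $1$ to $0$.
\end{itemize}
Then $\|w\|\le1$, and $\int_0^T\|\dot w\|^2\le q(2/T_1+\omega/2)\le1$ for large $T$. In block $i$ we have $\psi=\frac12\|x-\kappa M_i\|^2+\frac12\kappa^2$. In the other blocks, the formula for $\psi$ does not involve $M_i$.

\smallskip\noindent\emph{Information bound.} Fix block $i$ and put $r(t):=\Ex\|x(t)-\kappa(t)M_i\|^2\le\Ex\|z(t)\|^2$. Condition on the clocks, the controller's randomness and the other columns. Each state $x(t)$ is then a function of the earlier evaluations alone. The joint density of $M_i$ and the evaluations of $\psi$ before $t$ is the prior density $p_0$ times a product of Gaussian densities. Its logarithmic gradient in $M_i$ is
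\[
\mathcal S_t=\nabla\log p_0(M_i)-\sigma^{-2}\sum_{0\le t_j<t}\varepsilon_j\,\kappa(t_j)\big(x(t_j)-\kappa(t_j)M_i\big),
\]
where $t_j$ are the evaluation times of $\psi$ in the block.

The density vanishes on the boundary of the cube, so integration by parts gives
$\Ex\ip{x(t)-\kappa(t)M_i}{\mathcal S_t}=m\kappa(t)$.
The terms of $\mathcal S_t$ are orthogonal and $x$ is predictable, so
$\Ex\|\mathcal S_t\|^2=J+\nu\sigma^{-2}\int_0^t\kappa^2r$.
For almost every $t\in[T_1,2T_1]$, the Cauchy--Schwarz inequality now yields
\[
\frac{m^2}{r(t)}\le\frac{J}{\kappa(t)^2}+\frac\nu{\sigma^2}\int_0^t\frac{\kappa(t')^2}{\kappa(t)^2}\,r(t')\,dt' .
\]

\smallskip\noindent\emph{Integration.} Let $\mathcal R:=\int_0^{2T_1}r$. For every $t'\le2T_1$,
\[
\int_{\max(t',T_1)}^{2T_1}\frac{\kappa(t')^2}{\kappa(t)^2}\,dt\le\frac1{2\omega}.
\]
Integrate the information bound over $[T_1,2T_1]$ and use $T_1^2\le\mathcal R\int_{T_1}^{2T_1}dt/r(t)$. This gives
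\[
\mathcal R\Big(JT^{1/4}+\frac{\nu\mathcal R}{\sigma^2}\Big)\ge2\omega T_1^2m^2=\frac{m^2T\log T}{12q}.
\]
For large $T$ this forces $\mathcal R\ge\sigma m\sqrt{T\log T/(24q\nu)}$. Otherwise the left side would be at most half the right side plus $O(T^{3/4}\sqrt{\log T})$. Sum over the $q$ blocks, and use $mq\ge N/2$ and $\sqrt{48}<7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Here $\bar\eta=1/\sqrt{(\ell_u+\ell_y)\ell_y}$, so $\eta\le5\sqrt2\,\bar\eta$. Let
\[
k:=\Big(\frac{\ell_y}{20},\ \frac{\ell_y}5-\frac1\eta\Big)^{\!\top},\qquad
M_u:=\mu I+\frac{20}{\ell_y}kk^\top,\qquad
M_y:=\frac{\ell_y}5\begin{pmatrix}1&2\\2&4\end{pmatrix}.
\]
Then $0\preceq M_y\preceq\ell_yI$ and $M_u\succeq\mu I$. Since $1/\eta\ge\ell_y/5$,
\[
\|M_u\|\le\frac{\ell_y}{10}+\frac{20}{\ell_y\eta^2}\le\ell_u .
\]
Let $O_t$ be the rotation by angle $t$. Let $\hat\phi_t$ and $\hat\psi_t$ be the quadratic forms with Hessians $O_tM_uO_t^\top$ and $O_tM_yO_t^\top$, and let $f=\hat f_0$. All gradients vanish at the optimizer $0$, so $\Delta\equiv0$.

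For $u_0=(1,0)^\top$ and $x_0=(\frac12,-\frac12)^\top$, we have
\[
-\eta(M_uu_0+M_yx_0)=O_{\pi/2}u_0,\qquad -x_0+u_0=O_{\pi/2}x_0 .
\]
Hence $(u,x)=(O_tu_0,O_tx_0)$ solves the closed loop, and its norm is a positive constant.
\end{proof}

\end{document}
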